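# Provable Limits of Block Recovery from the Energy Landscape of Joint Diagonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to learn independent or invariant subspaces is to approximately diagonalize a family of covariance or cumulant matrices and then group the resulting basis vectors. The method rests on a conjecture of Abed-Meraim and Belouchrani (2004): if the family is exactly block diagonalizable, then its least-squares joint diagonalizer reveals the blocks. We settle this conjecture and identify three regimes in the largest block size $d$. (I) For $d\le2$ the conjecture holds, for any number of blocks and matrices. (II) For $d=3$ it fails, already for $6\times6$ real symmetric matrices. (III) For every $d$, the residual of the best block diagonalizer is at most $1+2\ln d$ times the optimum. For Hermitian matrices this order is sharp. We give four matrices with bounded optimal residual for which every block diagonalizer has residual $\Omega(\log d)$, and every optimal basis misassigns a constant fraction of its mass. The analysis starts from the energy-function method that Tian (2025) developed for grokking. The energy of a single vector is convex in its masses on the blocks, so it prefers one block. We determine when orthogonality between vectors overrides this preference.

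## 1 Introduction

Approximate joint diagonalization looks for one orthonormal basis in which several matrices are as diagonal as possible. It is the core of the source separation methods JADE and SOBI (Cardoso & Souloumiac, 1993; Belouchrani et al., 1997). When the latent sources are multidimensional (Cardoso, 1998), the matrices are only *block* diagonalizable, and the block sizes are usually unknown.

A common remedy is to run joint diagonalization anyway and cluster the output. Abed-Meraim & Belouchrani (2004) conjectured that this is exact at the global optimum. Theis (2006) proved a local statement in support of the conjecture and built an algorithm for independent subspace analysis on it. Cai & Li (2021) record the conjecture as only partially proved. The method remains in use, for example in learning under distribution shift (Lazzaretto et al., 2024).

We approach the problem through an idea from feature learning. Tian (2025) shows that, in one stage of grokking, each hidden node ascends its own energy. For quadratic activations and group data, this energy is a sum of squared quadratic forms. It is controlled by a convex function of the node's masses on the irreducible representations, so its local maxima select one representation. Interactions between nodes are then treated separately.

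The joint diagonalization criterion is a sum of energies of the same form, and its only interaction is orthogonality. Convexity again pushes each vector into one block (Lemma 1). Mixing has a competing benefit: a mixed basis projects onto each block as an overcomplete frame, and a frame can fit the energy landscape better than any basis. The block size decides which effect can win.

**Comparison with existing results.** The earlier support for the conjecture is local or empirical. Our statements concern global optima and give the exact block size at which the conjecture breaks. Our logarithmic lower bound holds for *every* orthonormal basis. Comparable bounds in time-frequency analysis and solid-state physics assume a lattice structure or control a higher moment (Sec. 8).

**Summary.**

- *Exact separation.* With blocks of size at most two, some optimal basis separates the blocks. Under a gap condition, all optimal bases do (Thm. 1).
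- *Onset of mixing.* With two blocks of size three, it can happen that no optimal basis separates them, over both $\mathbb R$ and $\mathbb C$ (Thm. 2).
- *Scaling law.* Separation costs at most a factor $1+2\ln d$ (Thm. 3). Over $\mathbb C$ the worst-case factor is $\Theta(\log d)$ (Thm. 4).

All proofs are in the appendix and use only standard linear algebra and calculus.

## 2 Problem formulation

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, and let $A=(A_1,\dots,A_K)$ be self-adjoint matrices on $\mathbb F^n$. A *basis* always means an orthonormal basis. We write $\|\cdot\|_p$ for the unnormalized Schatten norm and $\|A\|_2^2=\sum_k\|A_k\|_2^2$. Joint diagonalization minimizes, over bases $W=(w_1,\dots,w_n)$, the residual

$$
\mathrm{off}_A(W)=\sum_k\sum_{i\ne j}|w_i^*A_kw_j|^2,\qquad \mathrm{opt}(A)=\min_W\mathrm{off}_A(W).
$$

Suppose that $\mathbb F^n=\mathcal H_1\oplus\dots\oplus\mathcal H_m$, with $m\ge2$, is an orthogonal decomposition into *blocks* that are invariant under every $A_k$. Let $P_b$ be the projector onto $\mathcal H_b$, let $d_b=\dim\mathcal H_b$, and let $A^{(b)}$ be the restricted family. A basis is *separating* if each of its vectors lies in one block. The smallest residual of a separating basis is

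$$
\mathrm{sep}(A)=\sum_b\mathrm{opt}(A^{(b)}).
$$

**The conjecture.** Its strong form says that every optimal basis is separating. Its weak form says that some optimal basis is, that is, $\mathrm{sep}(A)=\mathrm{opt}(A)$.

Define the *price of separation* $\rho_{\mathbb F}(d)$ as the least $\rho\ge1$ such that $\mathrm{sep}(A)\le\rho\,\mathrm{opt}(A)$ whenever all $d_b\le d$. The weak conjecture says that $\rho_{\mathbb F}\equiv1$.

We call $A$ *rigid* if its only common invariant subspaces are sums of blocks. All our counterexamples are rigid and have two blocks. For them, a non-separating basis yields no nontrivial block-diagonal form, however its vectors are ordered.

The *mass* of $w_j$ on block $b$ is $c_{jb}=|P_bw_j|^2$. The *mixing* of $W$ is

$$
\nu(W)=\sum_j\Big(1-\max_bc_{jb}\Big).
$$

This is the total mass misassigned by the best grouping of the vectors. It vanishes exactly when $W$ is separating.

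**Statistical meaning.** For small $\epsilon$, the $2K$ matrices $I\pm\epsilon A_k$ are covariance matrices with average $I$, and their residual is $2\epsilon^2\mathrm{off}_A$. They describe whitened Gaussian data from $2K$ environments, in each of which the blocks are independent. Every example below is therefore a noiseless instance of second-order subspace separation.

## 3 The energy function $\mathcal E$

Define the *profile* and the *energy* of a vector by

$$
a(w)=(w^*A_kw)_{k\le K}\in\mathbb R^K,\qquad \mathcal E(w)=|a(w)|^2 .
$$

Then $\mathrm{off}_A(W)=\|A\|_2^2-\sum_j\mathcal E(w_j)$, so joint diagonalization maximizes the total energy. Let the *gap* $\gamma$ be the minimum of $|a(u)-a(u')|$ over unit vectors $u,u'$ in different blocks.

### 3.1 Independent vectors

The first lemma adapts the mass argument of Tian (2025, Thm. 2) to arbitrary families.

**Lemma 1 (Mass decomposition).** *Let $w=\sum_b\sqrt{c_b}\,u_b$ be a unit vector, with unit vectors $u_b\in\mathcal H_b$. Then*

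$$
\mathcal E(w)=\sum_bc_b\,\mathcal E(u_b)-\sum_{b<b'}c_bc_{b'}\,|a(u_b)-a(u_{b'})|^2 .
$$

*If $\gamma>0$, every local maximum of $\mathcal E$ on the unit sphere lies in one block.*

### 3.2 Interacting vectors

For a basis, write $w_j=\sum_b\sqrt{c_{jb}}\,u_{jb}$. Compressing $\sum_jw_jw_j^*=I$ to a block gives

$$
\sum_jc_{jb}\,u_{jb}u_{jb}^*=P_b,\qquad \sum_jc_{jb}=d_b. \tag{1}
$$

Each block thus sees a weighted tight frame. Since $\sum_{b<b'}c_bc_{b'}=\frac12(1-\sum_bc_b^2)\ge\frac12(1-\max_bc_b)$, Lemma 1 gives

$$
\mathrm{off}_A(W)\ \ge\ \sum_b\Big(\|A^{(b)}\|_2^2-F_b\Big)+\frac{\gamma^2}{2}\,\nu(W),\qquad F_b:=\sum_jc_{jb}\,\mathcal E(u_{jb}). \tag{2}
$$

Mixing can therefore help only if some frame energy $F_b$ exceeds the total energy of every basis of $\mathcal H_b$.

## 4 Regime I: Exact separation

In dimension two, every frame energy is an average of basis energies. This proves the conjecture, with a stability estimate.

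**Theorem 1 (Blocks of size at most two).** *If all $d_b\le2$, then every basis satisfies*

$$
\mathrm{off}_A(W)\ \ge\ \mathrm{sep}(A)+\frac{\gamma^2}{2}\,\nu(W).
$$

*Hence $\rho_{\mathbb R}(2)=\rho_{\mathbb C}(2)=1$. If $\gamma>0$, every optimal basis is separating.*

## 5 Regime II: Onset of mixing

A good frame is not yet a counterexample, because mixing pays the penalty in Lemma 1. The penalty disappears if the two halves of each mixed vector have the same profile. For frames with exactly twice as many vectors as dimensions, a second block with this property can always be built.

Let $\mathcal S_d$ be the real space of self-adjoint $d\times d$ matrices over $\mathbb F$, with the trace inner product. A *quartic* is a function $q(u)=\langle uu^*,T(uu^*)\rangle$, where $T$ is a self-adjoint operator on $\mathcal S_d$.

**Lemma 2 (Doubling a frame).** *Suppose that unit vectors $u_1,\dots,u_{2d}\in\mathbb F^d$ and a quartic $q$ satisfy*

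$$
\sum_ju_ju_j^*=2I,\qquad \frac12\sum_jq(u_j)>\max_{\text{bases }(e_i)}\sum_iq(e_i). \tag{3}
$$

*Then there is a rigid family of $\dim\mathcal S_d$ matrices, with two blocks of size $d$, such that $\mathrm{sep}(A)>\mathrm{opt}(A)$.*

We exhibit explicit solutions of (3) in $\mathbb R^3$ and $\mathbb C^3$.

**Theorem 2 (Failure at block size three).** *There are rigid families of six real symmetric $6\times6$ matrices, and of nine Hermitian $6\times6$ matrices, with two blocks of size three and no separating optimal basis. Consequently, for either field, $\rho_{\mathbb F}(d)=1$ if and only if $d\le2$.*

Both $\mathrm{sep}$ and $\mathrm{opt}$ are continuous, so the failure persists under all sufficiently small block-diagonal perturbations.

## 6 Regime III: The scaling law of separation

### 6.1 Separation costs at most a logarithm

An optimal basis approximates $A$ by a commuting family. Compressing that family to a block destroys commutativity. The next lemma bounds the damage by the coupling between the block and its complement. Put $L_r=\sum_{i=2}^r1/i\le\ln r$.

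**Lemma 3 (Rounding a compression).** *Let $D$ be a commuting self-adjoint family, and let $P$ be an orthogonal projector of rank $r\ge1$. Regard $PDP$ as a family on the range of $P$. Then*

$$
\mathrm{opt}(PDP)\le 2L_r\,\|(I-P)DP\|_2^2 .
$$

**Theorem 3 (Upper bound on the price).** *Over either field, $\rho_{\mathbb F}(d)\le1+2L_d\le1+2\ln d$.*

The bound does not depend on the number of blocks, the number of matrices or any spectral gap.

### 6.2 The logarithm is necessary

Let $d=N^2$ with $N\ge3$, and let $\omega=e^{2\pi\mathrm i/d}$. On $\mathbb C^d$, with coordinate vectors $e_x$ indexed by $x\in\mathbb Z_d$, consider the clock and shift matrices

$$
Ue_x=\omega^xe_x,\qquad Ve_x=e_{x+1},\qquad UV=\omega VU.
$$

Set $\mathbf U=U\oplus U$ and $\mathbf V=V\oplus V^*$. Let $A$ consist of the four Hermitian matrices

$$
\tfrac12(\mathbf U+\mathbf U^*),\quad \tfrac1{2\mathrm i}(\mathbf U-\mathbf U^*),\quad \tfrac12(\mathbf V+\mathbf V^*),\quad \tfrac1{2\mathrm i}(\mathbf V-\mathbf V^*). \tag{4}
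$$

The two blocks are irreducible representations of the finite Heisenberg group, with commutators $\omega$ and $\bar\omega$.

**Theorem 4 (Trade-off between residual and mixing).** *The family (4) is rigid and has $\mathrm{opt}(A)\le84$. Every basis $W$ of $\mathbb C^{2d}$ satisfies*

$$
\mathrm{off}_A(W)\ \ge\ \frac1{13500}\left(\log_4\frac{d}{\max\{1,\nu(W)\}}-6\right). \tag{5}
$$

**Corollary 1 (Sharp scaling law).** *We have $\rho_{\mathbb C}(d)=\Theta(\log d)$. There is also an absolute constant $c>0$ such that, for all large $N$, every optimal basis of (4) has $\nu(W)\ge cd$.*

The lower bound combines two estimates. The first says that the trace of a commutator acquires an imaginary part only at third order in the distance from a commuting pair.

**Lemma 4 (Cubic obstruction).** *Let $X,Y,X_0,Y_0$ be unitary, with $X_0Y_0=Y_0X_0$. Then*

$$
|\operatorname{Im}\operatorname{tr}(XYX^*Y^*)|\le6\big(\|X-X_0\|_3+\|Y-Y_0\|_3\big)^3 .
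$$

The second says that the cubic errors at all dyadic scales share one quadratic budget.

**Lemma 5 (Summation over scales).** *Any two unitary matrices $Z,Z_0$ of the same size satisfy*

$$
\sum_{s\ge0}4^{-s}\,\big\|Z^{2^s}-Z_0^{2^s}\big\|_3^3\le250\,\|Z-Z_0\|_2^2 .
$$

The pair $(U^k,V^k)$ has commutator $\omega^{k^2}$. By Lemma 4, each dyadic $k$ between roughly $\sqrt{\nu(W)}$ and $\sqrt d$ uses a constant amount of the budget in Lemma 5. Counting these scales gives (5).

## 7 When does joint diagonalization separate?

**Large gap.** Since $\mathcal E(u)\le\sum_k|A_ku|^2$ for unit $u$, identity (1) gives $F_b\le\|A^{(b)}\|_2^2$. Hence (2) implies $\gamma^2\nu(W)\le2\,\mathrm{off}_A(W)$ for all block sizes. Grouping is accurate whenever the residual is small compared with $\gamma^2$.

**Small positive gap.** A positive gap alone does not give exact separation. Append $\epsilon P_1$ to any of our counterexamples. This makes $\gamma\ge\epsilon$, leaves $\mathrm{sep}$ unchanged, and raises every residual by at most $\epsilon^2d/2$. The failure persists for small $\epsilon$.

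**A basis of maximizers.** Suppose a block has a basis consisting of maximizers of $\mathcal E$ on its unit sphere. By (1), $F_b$ is at most the total energy of that basis. Theorem 1 therefore extends to such blocks of any size. This parallels a sufficient condition of Szabó et al. (2006) for entropy.

**Whole groups versus generators.** Suppose $A$ consists of the real and imaginary parts, as in (4), of *all* matrices of a unitary representation of a finite group $G$. Schur orthogonality makes $\mathcal E$ equal to $|G|/d_b$ on the unit sphere of each irreducible block, so $\mathrm{sep}=\mathrm{opt}$. Theorem 4 shows that keeping only two generators can produce the worst possible price, up to a constant.

## 8 Related Works

**Joint block diagonalization.** The closest works are the conjecture of Abed-Meraim & Belouchrani (2004) and its study by Theis (2006) and Gutch & Theis (2012). Algebraic methods recover the blocks from the commutant or a similar linear space (Maehara & Murota, 2011; Cai & Li, 2021). They do not rely on the conjecture, and our counterexamples do not affect them.

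**Energies of single directions.** Besides Tian (2025), Vempala & Xiao (2011) use local optima of moments to find directions inside one independent subspace. Our results concern a full basis. Comparing frames with bases is related to the simulation of quantum measurements by projective ones (Oszmaniec et al., 2017). Lemma 2 uses the classical Naimark complement.

**Almost commuting matrices.** Voiculescu (1983) showed that the clock and shift matrices stay far from commuting pairs in operator norm. Exel & Loring (1989) gave a winding-number proof, of which Lemma 4 is a Schatten-norm analogue. The cancellation of this obstruction between opposite blocks is classical. Our explicit basis uses the exchange and folding ideas of Berg (1975) and Coifman & Meyer (1991).

**Localized bases.** Joint diagonalization also computes localized Wannier functions (Gygi et al., 2003). Second-moment obstructions are known for periodic Wannier bases (Monaco et al., 2018), and logarithmic ones for finite Gabor bases (Nitzan & Olsen, 2019). Lu & Stubbs (2024) remove periodicity but need a moment of order greater than two. On the real line, Bourgain (1988) built a non-lattice basis with uniformly bounded time and frequency variances. Inequality (5) shows that, for the total residual in finite dimension, dropping the lattice structure does not remove the logarithm.

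**Other tools.** The sampling rule in Lemma 3 is that of Hough et al. (2006) for determinantal processes. The passage from second to first differences in Lemma 5 follows Marchaud's inequality in approximation theory.

## 9 Conclusion, Limitations, and Future Work

The conjecture of Abed-Meraim and Belouchrani holds for blocks of size at most two and fails once size three is allowed. It remains true up to a logarithmic factor in the residual, and for Hermitian matrices that factor is necessary.

**Limitations.** Over $\mathbb R$ we prove $1<\rho_{\mathbb R}(d)\le1+2\ln d$ for $d\ge3$, but we do not know whether $\rho_{\mathbb R}$ is bounded. Our threshold concerns the largest block size and does not classify individual patterns such as $(3,1)$. The constants in Theorem 4 are not optimized, so its content is asymptotic. We study global optima of the least-squares criterion over orthonormal bases, and make no claim about other criteria or particular solvers.

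## A Energy and exact separation (Secs. 3 and 4)

**Proof of Lemma 1.** Invariance of the blocks gives $a(w)=\sum_bc_b\,a(u_b)$. The identity is then the variance formula for the vectors $a(u_b)$ with weights $c_b$.

Suppose that $c_b,c_{b'}>0$ for some $b\ne b'$. Replace them by $c_b+t$ and $c_{b'}-t$. For small $|t|$ this is a continuous path on the sphere, with energy $|a(w)+t(a(u_b)-a(u_{b'}))|^2$. If $\gamma>0$, this function is strictly convex, so $t=0$ is not a local maximum. ∎

**Proof of Theorem 1.** By (2), it suffices to show that $F_b$ is at most the largest total energy of a basis of $\mathcal H_b$. If $d_b=1$, this follows from $\sum_jc_{jb}=1$.

Let $d_b=2$ and drop the index $b$. Put $\bar a=\frac12(\operatorname{tr}A_k^{(b)})_k$ and $x_j=a(u_j)-\bar a$. Complete $u_j$ to a basis $(u_j,u_j^\perp)$ of the block. The two profiles sum to $2\bar a$, so $a(u_j^\perp)=\bar a-x_j$. By (1), $\sum_jc_j=2$ and $\sum_jc_jx_j=0$. Therefore

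$$
F=2|\bar a|^2+\sum_jc_j|x_j|^2=\sum_j\frac{c_j}{2}\Big(\mathcal E(u_j)+\mathcal E(u_j^\perp)\Big),
$$

which is a convex combination of basis energies. ∎

## B Onset of mixing (Sec. 5)

### B.1 Proof of Lemma 2

**The mixed basis.** The $d\times2d$ matrix with columns $u_j/\sqrt2$ has orthonormal rows. Complete it to a unitary matrix over $\mathbb F$, with columns $w_j=(u_j,v_j)/\sqrt2$. Orthonormality of the columns gives $|v_j|=1$ and $v_i^*v_j=-u_i^*u_j$ for $i\ne j$.

The systems $(u_ju_j^*)$ and $(v_jv_j^*)$ thus have the same Gram matrix in $\mathcal S_d$. So there is an orthogonal map $O$ of $\mathcal S_d$ with $O(v_jv_j^*)=u_ju_j^*$ for all $j$.

**The family.** Let $(B_k)$ be an orthonormal basis of $\mathcal S_d$. For small $\eta>0$, set

$$
A_k=(\mathrm{id}+\eta T)(B_k)\ \oplus\ O^\top(B_k).
$$

Identify $\mathbb R^K$ with $\mathcal S_d$ through $(B_k)$. The profile of $(u,v)$ is then $(\mathrm{id}+\eta T)(uu^*)+O(vv^*)$.

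A unit vector $u$ in the first block has energy $1+2\eta q(u)+O(\eta^2)$, uniformly in $u$. A unit vector in the second block has energy $1$. So every separating basis has total energy at most

$$
2d+2\eta\max_{(e_i)}\sum_iq(e_i)+O(\eta^2).
$$

On the other hand, $a(w_j)=(\mathrm{id}+\frac\eta2T)(u_ju_j^*)$. The mixed basis therefore has total energy at least $2d+\eta\sum_jq(u_j)$. By (3), this is strictly larger for small $\eta$.

**Rigidity.** For small $\eta$, each restricted family spans $\mathcal S_d$, so only scalars commute with it. Let $\Pi$ be the orthogonal projector onto a common invariant subspace. It commutes with every $A_k$, so its two diagonal blocks are scalar.

Its off-diagonal block $C$ satisfies $A_k^{(1)}C=CA_k^{(2)}$. Hence $C^*C$ commutes with every $A_k^{(2)}$ and is scalar. If $C\ne0$, the two restricted families are unitarily equivalent, so $\mathcal E$ is constant on the first unit sphere. This is false for small $\eta$, because (3) forces $q$ to be nonconstant there. Thus $C=0$, and $\Pi$ projects onto a sum of blocks. ∎

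### B.2 Proof of Theorem 2

It suffices to verify (3) for $d=3$ over each field.

**Complex case.** Take $u_j=(1,e^{\pi\mathrm ij/3},(-1)^j)/\sqrt3$ for $j\in\mathbb Z_6$. The coordinates are multiples of distinct characters, so $\sum_ju_ju_j^*=2I$. For $u=(x,y,z)$, set

$$
q(u)=-(|x|^2-|y|^2)^2-(|x|^2-|z|^2)^2-(\operatorname{Im}x\bar z)^2 .
$$

This quartic is nonpositive and vanishes on the frame. Any unit zero of $q$ has $x\bar z=\pm\frac13$. In a basis, the three values of $x\bar z$ sum to zero, so they cannot all be $\pm\frac13$. By compactness, the maximum in (3) is negative.

**Real case: the frame.** Write vectors of $\mathbb R^3$ as $(\zeta,z)\in\mathbb C\times\mathbb R$, and set

$$
q(\zeta,z)=\frac9{\sqrt8}\,z\operatorname{Re}\zeta^3+\frac{15}4z^4 .
$$

Every real homogeneous polynomial of degree four is a quartic in our sense.

For $s\in(0,1)$, consider the three unit vectors $(\sqrt{1-s}\,e^{2\pi\mathrm il/3},\sqrt s)$, $l=0,1,2$. Their outer products sum to $\operatorname{diag}(\frac32(1-s),\frac32(1-s),3s)$. The six vectors with $s=\frac13\pm\epsilon$ therefore satisfy $\sum_ju_ju_j^\top=2I$.

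On each triple, $q$ equals

$$
\varphi(s)=r(s)+\tfrac{15}4s^2,\qquad r(s)=\tfrac9{\sqrt8}\,s^{1/2}(1-s)^{3/2}.
$$

At $s=\frac13$ we have $r=1$, $(\ln r)'=-\frac34$ and $(\ln r)''=-\frac{63}8$. Thus $r''(\frac13)=-\frac{117}{16}$ and $\varphi''(\frac13)=\frac3{16}>0$. For small $\epsilon>0$,

$$
\frac12\sum_jq(u_j)=\frac32\Big(\varphi(\tfrac13+\epsilon)+\varphi(\tfrac13-\epsilon)\Big)>3\varphi(\tfrac13)=\frac{17}4 .
$$

**Real case: every basis has value at most $17/4$.** Let $e_i=(\zeta_i,z_i)$ be a basis and put $s_i=z_i^2$, so that $\sum_is_i=1$. For distinct $i,j,k$, orthogonality and $e_i\times e_j=\pm e_k$ give $\zeta_i\bar\zeta_j=-z_iz_j\pm\mathrm iz_k$. Hence

$$
\operatorname{Re}(\zeta_i\bar\zeta_j)^3=-z_i^3z_j^3+3z_iz_js_k .
$$

Set $R=|\sum_iz_i\zeta_i^3|$ and $p_l=\sum_is_i^l$. Expanding the square gives

$$
R^2=\sum_is_i(1-s_i)^3-\sum_{i\ne j}s_i^2s_j^2+18s_1s_2s_3=1-3p_2+3p_3-p_2^2+18s_1s_2s_3 .
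$$

Put $x_i=s_i-\frac13$ and $\tau=x_1x_2x_3$. Define $\delta\in[0,\frac13]$ by $\sum_ix_i^2=6\delta^2$. Then

$$
p_2=\tfrac13+6\delta^2,\qquad p_3=\tfrac19+6\delta^2+3\tau,\qquad s_1s_2s_3=\tfrac1{27}-\delta^2+\tau,
$$

and so $R^2=\frac89-22\delta^2+27\tau-36\delta^4$. The polynomial $t^3-3\delta^2t-\tau$ has the three real roots $x_i$, so $\tau\le2\delta^3$. It follows that

$$
\Big(1-\frac{15}2\delta^2\Big)^2-\frac98R^2\ \ge\ \frac{\delta^2}4\big(39-243\delta+387\delta^2\big)\ \ge\ 0,
$$

where the last step uses $243^2=59049<60372=4\cdot39\cdot387$. Since $1-\frac{15}2\delta^2>0$, we conclude that

$$
\sum_iq(e_i)\le\frac9{\sqrt8}R+\frac{15}4p_2\le3\Big(1-\frac{15}2\delta^2\Big)+\frac{15}4\Big(\frac13+6\delta^2\Big)=\frac{17}4 .
$$

This proves (3). The last assertion of the theorem follows from Theorem 1 and the monotonicity of $\rho_{\mathbb F}$. ∎

## C The logarithmic upper bound (Sec. 6.1)

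**Proof of Lemma 3.** Write $\Phi(P)=\|(I-P)DP\|_2^2$. We use induction on $r$. The case $r=1$ is trivial, so let $r\ge2$.

Let $(w_j)$ be a common eigenbasis, with $D_kw_j=\lambda_{jk}w_j$. Choose $j$ with probability $|Pw_j|^2/r$, and set

$$
e=\frac{Pw_j}{|Pw_j|},\qquad P'=P-ee^*,\qquad v=\sum_k|P'D_ke|^2 .
$$

Note that $\mathbb E\,ee^*=P/r$.

*Cost of one step.* Since $P'e=0$ and $P'=P'P$, we have $|P'D_ke|\le|P(D_k-\lambda_{jk})e|$. The eigenvalue equation gives

$$
P(D_k-\lambda_{jk})Pw_j=-PD_k(I-P)w_j .
$$

Therefore

$$
\mathbb E\,v\le\frac1r\sum_{j,k}|PD_k(I-P)w_j|^2=\frac{\Phi(P)}r .
$$

*Change in the coupling.* Using $I-P'=(I-P)+ee^*$, we obtain

$$
\Phi(P')=\Phi(P)-\sum_k|(I-P)D_ke|^2+v .
$$

The subtracted sum has expectation $\Phi(P)/r$. Hence $\mathbb E\,\Phi(P')\le\Phi(P)$.

*Induction.* Append $e$ to an optimal basis for $P'DP'$. This gives

$$
\mathrm{opt}(PDP)\le2v+\mathrm{opt}(P'DP')\le2v+2L_{r-1}\Phi(P').
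$$

The right side has expectation at most $2(\frac1r+L_{r-1})\Phi(P)=2L_r\Phi(P)$. ∎

**Proof of Theorem 3.** Let $D_k$ be the diagonal part of $A_k$ in an optimal basis. Then $D$ commutes and $\mathrm{opt}(A)=\|A-D\|_2^2$. Put

$$
\epsilon_b=\|P_b(A-D)P_b\|_2^2,\qquad \Phi_b=\|(I-P_b)DP_b\|_2^2 .
$$

Since $(I-P_b)AP_b=0$, we have $\mathrm{opt}(A)=\sum_b(\epsilon_b+\Phi_b)$.

For a fixed basis, $\sqrt{\mathrm{off}}$ is a seminorm in the family and is bounded by $\|\cdot\|_2$. Lemma 3 and the Cauchy–Schwarz inequality therefore give

$$
\mathrm{opt}(A^{(b)})\le\Big(\sqrt{\epsilon_b}+\sqrt{2L_d\Phi_b}\Big)^2\le(1+2L_d)(\epsilon_b+\Phi_b).
$$

Summing over $b$ finishes the proof. ∎

## D The logarithmic lower bound (Sec. 6.2)

### D.1 Proof of Lemma 4

Write $X=e^{\mathrm iG}X_0$ and $Y=e^{\mathrm iH}Y_0$, where $G,H$ are Hermitian with spectra in $[-\pi,\pi]$. On this interval $|\theta|\le\frac\pi2|e^{\mathrm i\theta}-1|$, so

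$$
\|G\|_3\le\tfrac\pi2\|X-X_0\|_3,\qquad \|H\|_3\le\tfrac\pi2\|Y-Y_0\|_3 .
$$

Because $X_0$ and $Y_0$ commute,

$$
XYX^*Y^*=e^{\mathrm iG_1}e^{\mathrm iG_2}e^{\mathrm iG_3}e^{\mathrm iG_4},\qquad (G_1,\dots,G_4)=(G,\ X_0HX_0^*,\ -Y_0GY_0^*,\ -H).
$$

Let $f(t)=\operatorname{Im}\operatorname{tr}(e^{\mathrm itG_1}\cdots e^{\mathrm itG_4})$. Then $f(0)=0$ and $f'(0)=\sum_r\operatorname{tr}G_r=0$. Also $f''(0)=0$, because the trace of a product of two Hermitian matrices is real.

Each term of $f'''(t)$ comes from the trace of a product of unitaries and three of the $G_r$. Hölder's inequality for Schatten norms gives $|f'''(t)|\le(\sum_r\|G_r\|_3)^3$. By Taylor's theorem,

$$
|f(1)|\le\frac{\pi^3}6\big(\|X-X_0\|_3+\|Y-Y_0\|_3\big)^3 ,
$$

and $\pi^3/6<6$. ∎

### D.2 Proof of Lemma 5

Put $\Delta_k=Z^k-Z_0^k$ and $\Gamma_k=Z^k\Delta_k-\Delta_kZ_0^k$. Since $\Delta_{2k}=Z^k\Delta_k+\Delta_kZ_0^k$, the parallelogram law gives

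$$
\|\Gamma_k\|_2^2=4\|\Delta_k\|_2^2-\|\Delta_{2k}\|_2^2 .
$$

After division by $k^2$, this telescopes over $k=2^s$. The operator norm of $\Gamma_k$ is at most $4$, so

$$
\sum_{s\ge0}4^{-s}\|\Gamma_{2^s}\|_3^3\le4\sum_{s\ge0}4^{-s}\|\Gamma_{2^s}\|_2^2\le16\,\|\Delta_1\|_2^2 . \tag{6}
$$

Set $x_s=4^{-s/3}\|\Delta_{2^s}\|_3$ and $y_s=4^{-s/3}\|\Gamma_{2^s}\|_3$. Both sequences lie in $\ell^3$, because the matrix norms are bounded in $s$. The identity $2\Delta_kZ_0^k=\Delta_{2k}-\Gamma_k$ gives

$$
x_s\le2^{-1/3}x_{s+1}+\tfrac12y_s .
$$

By Minkowski's inequality, $(1-2^{-1/3})\|x\|_{\ell^3}\le\frac12\|y\|_{\ell^3}$. Since $2^{-1/3}<\frac45$, we get $\|x\|_{\ell^3}\le\frac52\|y\|_{\ell^3}$. Cubing and applying (6) gives the constant $16\cdot(5/2)^3=250$. ∎

### D.3 Proof of Theorem 4

For Hermitian $B,C$ we have $\|B+\mathrm iC\|_2^2=\|B\|_2^2+\|C\|_2^2$. The residual of (4) is therefore the total squared off-diagonal mass of $\mathbf U$ and $\mathbf V$:

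$$
\mathrm{off}_A(W)=\sum_{Z\in\{\mathbf U,\mathbf V\}}\sum_j\min_{\alpha\in\mathbb C}|(Z-\alpha)w_j|^2=\sum_{Z\in\{\mathbf U,\mathbf V\}}\sum_j\big(1-|w_j^*Zw_j|^2\big). \tag{7}
$$

**Rigidity.** The matrix $U$ has simple spectrum, and $V^{\pm1}$ permutes its eigenlines transitively. So both blocks are irreducible. They are inequivalent because their commutators $\omega$ and $\bar\omega$ differ. Rigidity follows from Schur's lemma.

**A basis with bounded residual.** Define the window

$$
g(t)=\cos\Big(\frac\pi{2N}\big(t-\tfrac N2\big)\Big)\quad\text{for }|t-\tfrac N2|\le N,\qquad g(t)=0\quad\text{otherwise}.
$$

For $p\in\mathbb Z_N$ and $0\le l<2N$, put $\xi_l=\pi(l+\frac12)/N$ and

$$
w_{p,l}=\frac1{\sqrt{2N}}\sum_{t\in\mathbb Z}g(t)\,\big(e^{\mathrm i\xi_lt}e_{pN+t},\ e^{-\mathrm i\xi_lt}e_{pN+t}\big).
$$

These are $2d$ vectors. We check their inner products $w_{p,l}^*w_{p',l'}$ in three cases.

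1. If $p'=p$, the inner product is $\frac1N\sum_tg(t)^2\cos(\pi(l-l')t/N)$. The sum runs over $2N$ consecutive integers, on which $g(t)^2=\frac12(1+\sin(\pi t/N))$. The sine term contributes zero, and the constant term gives $\delta_{ll'}$.
2. If $p'=p+1$, the inner product is $\frac1N\sum_tg(N+t)g(t)\cos(\xi_lN+(\xi_l-\xi_{l'})t)$. The weight $g(N+t)g(t)=g(-t)g(t)$ is even. The cosine is odd in $t$, since $\xi_lN$ is an odd multiple of $\pi/2$. So the sum vanishes. The case $p'=p-1$ is symmetric.
3. In all other cases the supports are disjoint.

The vectors thus form a basis. On the support of $w_{p,l}$, the eigenvalues of $\mathbf U$ lie within $2\pi/N$ of $\alpha=e^{2\pi\mathrm i(p+1/2)/N}$. Hence

$$
|(\mathbf U-\alpha)w_{p,l}|^2\le\frac{4\pi^2}{N^2}.
$$

The two halves of $w_{p,l}$ have opposite frequencies, and $\mathbf V$ shifts them in opposite directions. Both therefore acquire the phase $e^{-\mathrm i\xi_l}$, and

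$$
|(\mathbf V-e^{-\mathrm i\xi_l})w_{p,l}|^2=\frac1N\sum_t|g(t+1)-g(t)|^2\le\frac1N\int g'(t)^2\,dt=\frac{\pi^2}{4N^2}.
$$

Summing over the $2N^2$ vectors in (7) gives $\mathrm{opt}(A)\le\frac{17}2\pi^2<84$.

**Commuting approximants from an arbitrary basis.** Fix any basis $W$ and write $\nu=\nu(W)$. Let $\mathbf U_0$ and $\mathbf V_0$ be diagonal in $W$, with entries equal to the phases of $w_j^*\mathbf Uw_j$ and $w_j^*\mathbf Vw_j$. Use the phase $1$ when the entry is zero. Since $2-2x\le2(1-x^2)$ on $[0,1]$, equation (7) gives

$$
\|\mathbf U-\mathbf U_0\|_2^2+\|\mathbf V-\mathbf V_0\|_2^2\le2\,\mathrm{off}_A(W). \tag{8}
$$

Let $J=\{j:c_{j1}>\frac12\}$, and let $Q$ project onto the span of $\{w_j:j\in J\}$. The operator norm of $P_1-Q$ is at most one, so

$$
\|P_1-Q\|_3^3\le\|P_1-Q\|_2^2=\sum_{j\notin J}c_{j1}+\sum_{j\in J}(1-c_{j1})=\nu .
$$

**One scale.** For an integer $k\ge1$, define the unitaries

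$$
X=I+(\mathbf U^k-I)P_1,\qquad Y=\mathbf V^k,\qquad X_0=I+(\mathbf U_0^k-I)Q,\qquad Y_0=\mathbf V_0^k .
$$

The last two are diagonal in $W$, so they commute. The first two satisfy $XYX^*Y^*=\omega^{k^2}I\oplus I$. If $k^2\le d/4$, then

$$
\operatorname{Im}\operatorname{tr}(XYX^*Y^*)=d\sin(2\pi k^2/d)\ge4k^2 .
$$

Moreover, $X-X_0=(\mathbf U^k-\mathbf U_0^k)P_1+(\mathbf U_0^k-I)(P_1-Q)$, so

$$
\|X-X_0\|_3\le\|\mathbf U^k-\mathbf U_0^k\|_3+2\nu^{1/3}.
$$

Put $M_k=\|\mathbf U^k-\mathbf U_0^k\|_3^3+\|\mathbf V^k-\mathbf V_0^k\|_3^3$. Lemma 4 and the inequality $(x+y+z)^3\le9(x^3+y^3+z^3)$ for $x,y,z\ge0$ give

$$
4k^2\le54M_k+432\nu .
$$

Thus $M_k\ge k^2/27$ whenever $216\nu\le k^2\le d/4$.

**All scales.** Let $\bar\nu=\max\{1,\nu\}$, and let $S$ be the number of integers $s$ with $216\bar\nu\le4^s\le d/4$. Then

$$
S\ge\log_4\frac d{864\bar\nu}-1\ge\log_4\frac d{\bar\nu}-6 .
$$

By Lemma 5 and (8),

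$$
\frac S{27}\le\sum_{s\ge0}4^{-s}M_{2^s}\le500\,\mathrm{off}_A(W).
$$

This proves (5). ∎

### D.4 Proof of Corollary 1

Taking $\nu(W)=0$ in (5) gives $\mathrm{sep}(A)=\Omega(\log N)$, while $\mathrm{opt}(A)\le84$. For general $d$, use $N=\lfloor\sqrt d\rfloor$ and the monotonicity of $\rho_{\mathbb C}$. Theorem 3 gives the matching upper bound.

For an optimal basis of (4), inequality (5) and $\mathrm{off}_A(W)\le84$ bound $d/\max\{1,\nu(W)\}$ by an absolute constant $1/c$. Once $cd>1$, this forces $\nu(W)\ge cd$. ∎
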